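\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\ce}{{\between}}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Separating Dialectical Systems:\\ A Short Proof without Priority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Separating Dialectical Systems}
\institute{}
\maketitle

\begin{abstract}
Dialectical systems describe an agent who accepts arguments provisionally and gives them up when they lead to trouble. A p-dialectical system reacts to counterexamples, by replacing an argument. A q-dialectical system also reacts to contradictions, by excising an argument. Using a finite-injury priority construction, Andrews and San Mauro built a loopless q-dialectical system whose limiting belief set is not that of any p-dialectical system.

We give a short, self-contained proof of their theorem, with no priority construction. Every infinite limiting belief set of a p-dialectical system has a simple property, which we call predictability. We define an unpredictable set by finite extensions, and three kinds of rules make it the limiting belief set of a loopless q-dialectical system.

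\keywords{Belief change \and Dialectical systems \and Limiting belief sets}
\end{abstract}

\section{Introduction}

An agent who wants consistent beliefs usually cannot test for consistency. The classical theory of belief revision \cite{AGM} sets this difficulty aside. Magari's \emph{dialectical systems} \cite{Magari} are built around it: the agent adopts arguments one at a time, computes more and more of their consequences, and backtracks when a problem comes to light. The arguments that survive form the agent's \emph{limiting belief set}.

Problems come in two kinds. A \emph{contradiction} makes the agent drop an argument, while a \emph{counterexample} makes it try a substitute. Magari's systems know only the first kind, p-dialectical systems \cite{completions} only the second, and q-dialectical systems \cite{trialI} both. Andrews and San Mauro \cite{AS} proved that q-dialectical systems have strictly more limiting belief sets than p-dialectical ones. Their proof, to our knowledge the only one so far, assigns to each p-dialectical system an eight-step strategy, with a subroutine that forecasts the run of that system. The strategies are combined by finite injury and verified in five lemmas.

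In this paper, we obtain the same theorem from one observation. Suppose we know which of the first $n$ arguments belong to the infinite limiting belief set of a p-dialectical system. Then we can compute the first argument beyond these that the system will try, and the system rejects it exactly when it conflicts with the beliefs we already know. This prediction depends only on an initial segment of the set, so a finite extension argument defeats it. We never simulate the run of an opposing system, and no part of the construction is ever injured or restarted.

Section~\ref{sec:background} gives the definitions and says what we borrow from earlier work. Section~\ref{sec:main} contains the proof, and Section~\ref{sec:discussion} comments on it.

\section{Background}\label{sec:background}

Arguments are coded by natural numbers, and $(a,b)$ is the set of numbers strictly between $a$ and $b$. We write $|\sigma|$ for the length of a string $\sigma$, number its positions from $0$, and denote concatenation by juxtaposition. For a binary string $\tau$, let $T_\tau=\{n<|\tau| : \tau(n)=1\}$. We write $\tau\prec B$ if $T_\tau=\{n\in B : n<|\tau|\}$. As usual, c.e.\ stands for computably enumerable.

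\subsection{Dialectical Systems}

We use the definitions of \cite{AS}. An \emph{approximated consequence operator} on $\A$ is a computable function $H$ taking a stage $s$ and a finite $F\subseteq\A$ to a finite set $H(s,F)$ with $F\subseteq H(s,F)\subseteq\A\cup\{\bot,\ce\}$. It must be monotone in $s$ and in $F$, and the operator $H^\infty(Y)=\bigcup\{H(s,F) : s\in\nat,\ F\subseteq Y\text{ finite}\}$ must satisfy $H^\infty(H^\infty(Y)\cap\A)=H^\infty(Y)$. The symbols $\bot$ and $\ce$ stand for contradiction and counterexample.

A finite $F\subseteq\A$ \emph{yields} one of these symbols if the symbol lies in $H^\infty(F)$, and $F$ is \emph{refuted} if it yields at least one of them.

\begin{definition}
A \emph{q-dialectical system} is a triple $(\A,H,r)$ consisting of a computable sequence $\A=\{a_n : n\in\nat\}$ of arguments, an approximated consequence operator $H$ on $\A$, and a computable $r\colon\A\to\A$ which is \emph{acyclic}: $r^k(z)\neq z$ for all $z$ and all $k\geq1$. It is \emph{p-dialectical} if no set yields $\bot$.
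\end{definition}

\begin{definition}
The \emph{run} of $(\A,H,r)$ is the following sequence of strings $\sigma_s$ over $\A\cup\{\ast\}$, starting from the empty string $\sigma_0$. Here $\ran(\sigma)$ is the set of arguments occurring in $\sigma$.
\begin{itemize}
\item If $H(s,\ran(\sigma_s))$ contains neither $\bot$ nor $\ce$, then $\sigma_{s+1}=\sigma_s\,a_{|\sigma_s|}$.
\item Otherwise, let $\alpha z$ be the shortest prefix of $\sigma_s$ such that $H(s,\ran(\alpha z))$ contains one of them; its last entry $z$ is an argument.\footnote{As is implicit in \cite{AS}, we assume that $\emptyset$ is not refuted. Giving the remaining systems the empty belief set, as in \cite{completions}, would not affect the theorem.} If this set contains $\bot$, then $\sigma_{s+1}=\alpha\,\ast$ and $z$ is \emph{excised}. If not, then $\sigma_{s+1}=\alpha\,r(z)$ and $z$ is \emph{replaced}. In both cases, position $|\alpha|$ is \emph{revised}.
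\end{itemize}
\end{definition}

\subsection{Limiting Belief Sets}

\begin{definition}
Position $n$ \emph{settles} on $z\in\A\cup\{\ast\}$ if $\sigma_s(n)=z$ for all large $s$. A system $\Gamma$ is \emph{loopless} if every position settles.\footnote{Definition~6 of \cite{AS} mentions only arguments as limits, but $\ast$ has to be allowed: the system constructed there also excises arguments permanently.} Its \emph{limiting belief set} $B_\Gamma$ is the set of arguments on which some position settles.
\end{definition}

All we need about runs is the following basic fact; compare \cite[Section~1]{completions}.

\begin{lemma}\label{lem:run}
Let $\Gamma$ be a q-dialectical system.
\begin{enumerate}
\item Suppose the positions below $n$ settle, and let $S$ be the set of arguments on which they settle. Then $S$ is not refuted. Once these positions have settled, position $n$ receives $a_n$ and then behaves as follows. An entry $\ast$ stays forever. An argument $z$ stays forever if and only if $S\cup\{z\}$ is not refuted. It is eventually excised if $S\cup\{z\}$ yields only $\bot$, and eventually replaced if $S\cup\{z\}$ yields only $\ce$.
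\item If $B_\Gamma$ is infinite, then $\Gamma$ is loopless and no finite subset of $B_\Gamma$ is refuted.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\alpha$ be the string of the first $n$ limits, and let $s$ be least such that $\alpha$ is a prefix of $\sigma_t$ for all $t\geq s$. Each step of the run appends one entry to a prefix of the previous string, so $\sigma_s=\alpha$ by minimality. A revision always changes the revised entry, so from stage $s$ on no position below $n$ is revised. Hence $S$ is not refuted, and $\sigma_{s+1}=\alpha\,a_n$. At a stage $t>s$, position $n$ is revised exactly when it holds an argument $z$ and $H(t,S\cup\{z\})$ contains $\bot$ or $\ce$. This gives the stated behavior.

(2) If $n$ is the least position that does not settle, then it is revised infinitely often, each time leaving a string of length $n+1$. Then no later position settles, and $B_\Gamma$ is finite. So $\Gamma$ is loopless, and every finite subset of $B_\Gamma$ is included in one of the sets $S$ from (1).\qed
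\end{proof}

We say that the arguments which occupy position $n$ after the earlier positions have settled are \emph{tried} at $n$.

\subsection{Related Work}

The q-dialectical systems were introduced in \cite{trialI}, and shown in \cite{trialII} to represent more sets than Magari's systems, though in the same Turing degrees. The p-dialectical systems were introduced in \cite{completions}, where Problem~2.3 asks whether some q-dialectical set fails to be p-dialectical. The positive answer is \cite[Theorem~4]{AS}, restated below as Theorem~\ref{thm:main}.

Our proof relies on none of these results, but it keeps several ideas of \cite{AS}. From there we take the three rules: one fixes the order of two arguments by a choice between excision and replacement, one makes the two incompatible, and one refutes the earlier of them. We also take the ideas of following the orbits of the opponent's replacement function, and of putting earlier beliefs into the premises of each rule. Finite extension arguments go back to Kleene and Post \cite{KP}, and arranging guesses on a tree is standard \cite{Soare}.

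The new ingredient is Lemma~\ref{lem:predict}. In \cite{AS}, the two competing arguments are chosen first. One must then forecast the opponent's run until one of them appears, and keep the forecast valid while other strategies act. We let the opponent name one of the two arguments, and choose the other afterwards.

\section{The Main Theorem}\label{sec:main}

\begin{theorem}[Andrews and San Mauro]\label{thm:main}
Some loopless q-dialectical system $\Gamma$ satisfies $B_\Gamma\neq B_\Lambda$ for every p-dialectical system $\Lambda$.
\end{theorem}

We first isolate the property that $B_\Gamma$ will lack.

\begin{definition}
A set $B\subseteq\nat$ is \emph{predictable} if there are a total computable function $f$ from binary strings to $\nat$ and a c.e.\ set $W$ of binary strings such that, for every $\tau\prec B$,
\[
f(\tau)\geq|\tau| \qquad\text{and}\qquad f(\tau)\notin B\iff\tau\in W.
\]
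\end{definition}

\begin{lemma}\label{lem:predict}
If $\Lambda=(\A,H,r)$ is p-dialectical and $B_\Lambda$ is infinite, then $B_\Lambda$ is predictable.
\end{lemma}

\begin{proof}
To compute $f(\tau)$, take $n=0,1,2,\dots$ in turn, and follow the orbit $a_n,r(a_n),r^2(a_n),\dots$ to its first term that is either in $T_\tau$ or at least $|\tau|$. In the first case go on to $n+1$; in the second, output that term. Each orbit has such a term because $r$ is acyclic. The search ends because $\A\supseteq B_\Lambda$ is infinite, so some $a_n$ is at least $|\tau|$. Let $W$ be the c.e.\ set of those $\tau$ for which $T_\tau\cup\{f(\tau)\}$ is a refuted subset of $\A$.

Let $\tau\prec B_\Lambda$, and suppose that $u=f(\tau)$ was found in the orbit of $a_n$. If $u\in B_\Lambda$, then $T_\tau\cup\{u\}\subseteq B_\Lambda$, so $\tau\notin W$ by Lemma~\ref{lem:run}.

Suppose $u\notin B_\Lambda$. By Lemma~\ref{lem:run}, each position $j$ tries the terms of the orbit of $a_j$ in order, and settles on the first one in $B_\Lambda$, since no finite subset of $B_\Lambda$ is refuted. The terms that our search skipped are outside $B_\Lambda$. So the positions below $n$ settle on members of $T_\tau$, and $u$ is tried at $n$. As $u$ does not stay, $S\cup\{u\}$ is refuted for some $S\subseteq T_\tau$. Thus $\tau\in W$.\qed
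\end{proof}

\subsection*{An informal description of one extension}

Suppose we have fixed $\tau\prec B$, of length $a$, and want to defeat a pair $(f,W)$, where $f$ may be partial. We believe $a$ unless $f(\tau0)$ converges to some $u>a$. If it does, we give up $a$ and aim for
\[
u\in B\iff\tau0\in W.
\]
To achieve this, we block $u$ by an incompatible argument $v$ which is tried earlier, and we refute $v$ if $\tau0$ enters $W$. When $u>a+1$, we can excise $a$ and take $v=a+1$. When $u=a+1$, we instead replace $a$ by $v=a+2$, which moves $v$ ahead of $u$.

\subsection*{The construction}

Let $(f_e,W_e)_{e\in\nat}$ effectively list all pairs of a partial computable function from binary strings to $\nat$ and a c.e.\ set of binary strings. We enumerate a tree whose nodes are binary strings, together with \emph{rules} $P\vdash c$, where the \emph{premise} $P$ is a finite set and $c\in\{\bot,\ce\}$. The root is the empty string, of depth $0$. Every node $\tau$, once created, performs as many of the following steps as it can. Here $e$ is its depth, $a=|\tau|$, and $T=T_\tau$.

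\medskip
\noindent\textbf{Step 1}: Create the child $\tau1$.

\medskip
\noindent\textbf{Step 2}: Wait for $f_e(\tau0)$ to converge to some $u>a$. If $u=a+1$, let $v=a+2$ and $c=\ce$. Otherwise, let $v=a+1$ and $c=\bot$. Let $b=\max\{u,v\}+1$. Create the child of length $b$ whose set of $1$s is $T\cup((a,b)\smallsetminus\{u\})$, and issue the rules
\[
T\cup\{a\}\vdash c \qquad\text{and}\qquad T\cup\{u,v\}\vdash\bot.
\]

\noindent\textbf{Step 3}: Wait for $\tau0$ to enter $W_e$. Create the child of length $b$ whose set of $1$s is $T\cup((a,b)\smallsetminus\{v\})$, and issue the rule
\[
T\cup\{v\}\vdash\bot.
\]

\emph{Comment}: The children of a node are pairwise incomparable proper extensions of it, so no string is created twice. Each node runs independently of all the others.

\medskip
Let $\tau_0$ be the root, let $\tau_{e+1}$ be the last child that $\tau_e$ creates, and let $B=\bigcup_e T_{\tau_e}$. Thus $\tau_e\prec B$ for all $e$.

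Running all nodes in parallel gives a computable enumeration of the rules, finitely many at each stage. Define $\Gamma=(\nat,H,r)$ by $a_n=n$, $r(n)=n+2$, and
\[
H(s,F)=F\cup\{c : \text{some rule $P\vdash c$ with $P\subseteq F$ is issued by stage $s$}\}.
\]
Then $r$ is acyclic, $H$ is computable and monotone, and $H^\infty(Y)\cap\nat=Y$ for all $Y\subseteq\nat$. So $\Gamma$ is a q-dialectical system.

\subsection*{Verification}

\begin{lemma}\label{lem:diag}
$B$ is infinite and not predictable.
\end{lemma}

\begin{proof}
The three possible children of a node add $a$, $v$ and $u$ respectively, so $B$ is infinite. Suppose $(f_e,W_e)$ witnesses that $B$ is predictable, and let $\tau=\tau_e$. We may assume that $f_e(\rho)\geq|\rho|$ for all strings $\rho$, since passing to $\max\{f_e(\rho),|\rho|\}$ changes no value along $B$. Then $\tau$ performs Step~2 with $u=f_e(\tau0)$, so $\tau0\prec B$. Moreover, $u\in B$ exactly when $\tau$ performs Step~3, that is, when $\tau0\in W_e$. This contradicts the choice of $(f_e,W_e)$.\qed
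\end{proof}

\begin{lemma}\label{lem:limit}
$\Gamma$ is loopless and $B_\Gamma=B$.
\end{lemma}

\begin{proof}
We read off two facts from the steps.
\begin{itemize}
\item[(i)] Every premise issued by a node $\pi$ includes $T_\pi$ and contains a number $\geq|\pi|$.
\item[(ii)] Every premise issued by $\tau_i$ contains a number below $|\tau_{i+1}|$ that is not in $B$. So does $T_\rho$, for every child $\rho\neq\tau_{i+1}$ of $\tau_i$.
\end{itemize}
Indeed, (ii) is vacuous if $\tau_i$ performs only Step~1. The required number is $a$ or $u$ if its last step is Step~2, and $a$ or $v$ if its last step is Step~3.

We show by induction on $e$ that the positions below $|\tau_e|$ settle, and that $T_{\tau_e}$ is the set of arguments on which they settle. This is trivial for $e=0$. Assume it for $e$, and let $\tau=\tau_e$, $T=T_\tau$, $a=|\tau|$ and $b=|\tau_{e+1}|$. Call a set \emph{local} if it is $T\cup\{a\}$, or $T\cup X$ with $X\subseteq(a,b)$.

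Only the rules of $\tau$ apply to local sets. To see this, let $P$ be a premise issued by a node $\pi\neq\tau$.
\begin{itemize}
\item If $\pi$ does not extend $\tau$, then for some $i<e$ either $\pi=\tau_i$ or $\pi$ extends a child of $\tau_i$ other than $\tau_{i+1}$. By (i) and (ii), $P$ contains a number below $a$ that is not in $T$.
\item If $\pi$ extends $\tau1$, then by (i), $P$ contains both $a$ and a larger number.
\item If $\pi$ extends $\tau0$, then $|\pi|\geq b$, so by (i), $P$ contains a number $\geq b$.
\end{itemize}
In each case, no local set includes $P$.

Now apply Lemma~\ref{lem:run}(1) to the positions $a,\dots,b-1$ in turn. If $\tau$ performs only Step~1, then $b=a+1$ and position $a$ settles on $a$, as required.

Otherwise $T\cup\{a\}$ yields only $c$. So $a$ is discarded, and the next argument tried is $v$: at position $a$ if $c=\ce$, and at position $a+1$ if $c=\bot$. From then on, the sets tested at these positions have the form $T\cup X$ with $X\subseteq(a,b)$. Such a set never yields $\ce$, and each $z\in(a,b)$ is tried at position $z$.
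\begin{itemize}
\item If $\tau$ does not perform Step~3, then $T\cup X$ yields $\bot$ exactly when $u,v\in X$. So $v$ stays, $u$ is excised, and all other members of $(a,b)$ stay.
\item If $\tau$ performs Step~3, then $T\cup X$ yields $\bot$ exactly when $v\in X$. So $v$ is excised wherever it is tried, and all other members of $(a,b)$ stay.
\end{itemize}
In both cases the positions below $b$ settle, and the set of arguments on which they settle is $T_{\tau_{e+1}}$.\qed
\end{proof}

By Lemmas~\ref{lem:diag} and~\ref{lem:limit}, $\Gamma$ is loopless and $B_\Gamma$ is infinite and not predictable. By Lemma~\ref{lem:predict}, no p-dialectical system has $B_\Gamma$ as its limiting belief set. This proves Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:discussion}

The proof traces the gap between the two kinds of systems to the gap between total and partial functions. Given an argument, we can always compute what a p-dialectical agent would try next if it gave that argument up, even if it never does. For a q-dialectical agent, the answer depends on whether a contradiction or a counterexample appears, and we may wait forever to find out. Step~2 uses this delay to hear the prediction first and then choose the reason for giving up $a$.

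Finally, the formalism of \cite{completions} treats p-dialectical systems with loops differently. It assigns to such a system either the empty set or the deductive closure of its finitely many settled arguments \cite[Theorem~1.3]{completions}, which is a c.e.\ set. The separation survives this convention, because our set $B$ is not c.e. Indeed, by Lemma~\ref{lem:run}, $z\notin B$ if and only if $S\cup\{z\}$ is refuted in $\Gamma$ for some finite $S\subseteq B$. If $B$ were c.e., it would therefore be computable, and hence predictable via $f(\tau)=|\tau|$ and $W=\{\tau : |\tau|\notin B\}$.

\end{document}
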